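\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
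\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\TCG}{\mathrm{TriCG}}
\newcommand{\TMR}{\mathrm{TriMR}}

\title{Instability and stabilization of TriCG and TriMR for symmetric
quasi-definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriCG and TriMR solve symmetric quasi-definite linear systems by short
recurrences built on the Saunders--Simon--Yip (SSY) process. Du and Fan proved
that both methods converge linearly in exact arithmetic, and left open the
effect of rounding errors and inexact solves. We show that this convergence is
unstable. For every $\theta>0$ and all sufficiently small $\epsilon$, there is a
system with condition number below $3$ and exact off-diagonal SSY coefficients
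at least $\epsilon^\theta$ on which a single error of relative size $\epsilon$
makes the coefficients grow without bound. The $k$th residual norm of both
methods then stays above $c_\theta k^{-2}-2\epsilon$. We also show that one extra
inner product per step removes the instability. If the relative errors of the
steps sum to at most $1/200$ and the projected problems are solved exactly, the
modified methods converge linearly down to a level set by the errors. Their
convergence factors are those of exact arithmetic, with the singular values
displaced in proportion to that sum. This needs no reorthogonalization and no
assumption about breakdown.
\end{abstract}

\section{Introduction}
Let $\mb M\in\R^{m\times m}$ and $\mb N\in\R^{n\times n}$ be symmetric positive
definite, and let $\bA\in\R^{m\times n}$, $\mb b$ and $\mb c$ be nonzero. This
paper concerns the symmetric quasi-definite (SQD) system
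\begin{equation}\label{eq:system}
\bK\bs=\mb f,\qquad
\bK=\begin{bmatrix}\mb M&\bA\\ \bA^\top&-\mb N\end{bmatrix},\qquad
\mb f=\begin{bmatrix}\mb b\\ \mb c\end{bmatrix}.
\end{equation}

The methods TriCG and TriMR of Montoison and Orban~\cite{MO} project
\eqref{eq:system} onto the bases generated by the tridiagonalization of
Saunders, Simon, and Yip~\cite{SSY}. Du, Fan, and Zhang~\cite{DFZ} showed how to
proceed when this process stops before the solution is found. The first
convergence bounds are due to Du and Fan~\cite{DF}, who obtained three linear
rates in terms of singular values. Their theory is for exact arithmetic and
exact solves with $\mb M$ and $\mb N$, and their experiments use full
reorthogonalization. They pose the analysis of rounding errors and inexact
solves as future work. This is the case that matters in practice, since the
purpose of a short recurrence is to avoid storing the bases.

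For the symmetric Lanczos process the corresponding question is well
understood. Paige~\cite{P72,P80} separated the stable variants from the unstable
ones, and Greenbaum~\cite{G89} showed that a stable variant behaves like the
exact process for a larger matrix with nearby eigenvalues. Building on
\cite{P10}, Chen~\cite{Chen} showed that the larger matrix can be taken close to
a direct sum of copies of the given one. The a priori bounds in this theory rest
on \emph{local orthogonality}: consecutive vectors remain almost orthogonal.
Block versions have been studied by \v Simonov\'a and Tich\'y~\cite{ST},
Sinha~\cite{Sinha}, and Knyazev~\cite{Kny}. In exact arithmetic the SSY process
is a block Lanczos process, so one might expect it to be stable in the same
sense.

We prove that it is not. The process uses one coefficient $\alpha_k$ in two
recurrences, and the usual formula for $\alpha_k$ enforces local orthogonality
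in only one of them. For $\mb M=\bI$ and $\mb N=\bI$ our results are as follows.
\begin{itemize}
\item If $\bA$ has full column rank and $\mb b\notin\range(\bA)$, then, to first
order and until the exact process stops, a loss of local orthogonality grows
exponentially. The guaranteed rate is faster when $\bA$ is better conditioned
(Theorem~\ref{thm:growth}).
\item There are well-conditioned systems on which one arbitrarily small error
destroys the linear convergence of TriCG and TriMR. The exact off-diagonal
coefficients can be kept above any prescribed positive power of that error
(Theorem~\ref{thm:fail}).
\item Subtracting $\beta_k\bv_k^\top\bv_{k-1}$ from $\alpha_k$ makes the process
backward stable in Greenbaum's sense for every $\bA$. If the errors have a small
sum and the projected problems are solved exactly, perturbed forms of all three
rates in \cite{DF} hold down to a level set by the errors
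(Theorem~\ref{thm:conv} and Corollary~\ref{cor:rates}).
\end{itemize}
The last result extends to general $\mb M$ and $\mb N$ with inexact solves. To
our knowledge, neither the instability nor this correction has been described
before.

Sections~\ref{sec:ssy} and~\ref{sec:methods} set up the process, the error model,
and the two methods. Section~\ref{sec:unstable} proves the instability.
Section~\ref{sec:backward} gives a backward error bound, from which
Section~\ref{sec:conv} derives the convergence of the corrected methods.
Section~\ref{sec:general} treats general SQD systems, and
Section~\ref{sec:end} concludes.

\emph{Notation.} Bold letters denote vectors and matrices, $\|\cdot\|$ is the
Euclidean or spectral norm, and $\|\mb x\|_{\mb M}^2=\mb x^\top\mb M\mb x$. The
standard basis vectors are $\be_1,\be_2,\dots$, and $\be_0=\mb 0$. The positive
singular values of $\bA$ are $\sigma_1\ge\dots\ge\sigma_r$. We write
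$\bs_\star=\bK^{-1}\mb f$, $\mb J=\diag(\bI,-\bI)$, and
$\bK_0=\left[\begin{smallmatrix}\mb 0&\bA\\ \bA^\top&\mb 0\end{smallmatrix}\right]$.
Until Section~\ref{sec:general} we take $\mb M=\bI$ and $\mb N=\bI$, so that
$\bK^2=\bI+\bK_0^2$ and $\|\bK^{-1}\|\le1$.

\section{The Saunders--Simon--Yip process with errors}\label{sec:ssy}
Starting from $\bu_0=\mb 0$, $\bv_0=\mb 0$, $\beta_1\bu_1=\mb b$ and
$\gamma_1\bv_1=\mb c$, the process computes
\begin{equation}\label{eq:ssy}
\begin{aligned}
\beta_{i+1}\bu_{i+1}&=\bA\bv_i-\gamma_i\bu_{i-1}-\alpha_i\bu_i,\\
\gamma_{i+1}\bv_{i+1}&=\bA^\top\bu_i-\beta_i\bv_{i-1}-\alpha_i\bv_i,
\end{aligned}
\end{equation}
where $\beta_i,\gamma_i\ge0$ and $\bu_i,\bv_i$ are unit vectors for $i\ge1$. The
\emph{standard} process, as given in \cite[Algorithm~1]{DF}, takes
\begin{equation}\label{eq:std}
\alpha_i=\bu_i^\top(\bA\bv_i-\gamma_i\bu_{i-1})
\end{equation}
and stops if $\beta_{i+1}\gamma_{i+1}=0$. We introduce the \emph{balanced}
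process, which takes
\begin{equation}\label{eq:bal}
\alpha_i=\bu_i^\top(\bA\bv_i-\gamma_i\bu_{i-1})-\beta_i\bv_i^\top\bv_{i-1}.
\end{equation}
If $\beta_{i+1}$ or $\gamma_{i+1}$ vanishes, the balanced process continues with
an arbitrary unit vector as $\bu_{i+1}$ or $\bv_{i+1}$. In exact arithmetic the
two processes agree, and generate orthonormal vectors, until the standard one
stops.

\begin{definition}\label{def:run}
A \emph{run} of $k$ steps consists of unit vectors $\bu_i,\bv_i$ and numbers
$\beta_i,\gamma_i\ge0$ for $1\le i\le k+1$, and numbers $\alpha_1,\dots,\alpha_k$.
Its local errors $\mb g_i,\mb g_i'$ are defined by
\begin{equation}\label{eq:run}
\begin{aligned}
\bA\bv_i&=\gamma_i\bu_{i-1}+\alpha_i\bu_i+\beta_{i+1}\bu_{i+1}+\mb g_i,\\
\bA^\top\bu_i&=\beta_i\bv_{i-1}+\alpha_i\bv_i+\gamma_{i+1}\bv_{i+1}+\mb g_i',
\end{aligned}
\qquad
\bF_i=\begin{bmatrix}\mb 0&\mb g_i\\ \mb g_i'&\mb 0\end{bmatrix}.
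\end{equation}
Put $\omega_1=\|\bA\|$ and $\omega_i=\|\bA\|+\beta_i+\gamma_i$ for $i\ge2$. The run
is a \emph{standard} (respectively \emph{balanced}) \emph{run with accuracies}
$\epsilon_0,\dots,\epsilon_k$ if
\[
\|\mb b-\beta_1\bu_1\|\le\epsilon_0\|\mb b\|,\qquad
\|\mb c-\gamma_1\bv_1\|\le\epsilon_0\|\mb c\|,\qquad
\|\bF_i\|\le\epsilon_i\omega_i,
\]
and \eqref{eq:std} (respectively \eqref{eq:bal}) holds with an error of at most
$\epsilon_i\omega_i$, for $1\le i\le k$.
\end{definition}

This model covers floating-point arithmetic without overflow or underflow. Every
term in \eqref{eq:ssy}--\eqref{eq:bal} has size $O(\omega_i)$. Hence the usual
bounds for products, sums, and normalization \cite[Chapter~3]{Higham} show that
the stored vectors, rescaled to unit length, form a run whose accuracies are the
unit roundoff times a low-degree polynomial in $m+n$.

Let $\bU_k=[\bu_1,\dots,\bu_k]$, $\bV_k=[\bv_1,\dots,\bv_k]$, and
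$\bW_k=\diag(\bU_k,\bV_k)$. Consider the tridiagonal array with $\alpha_i$ in
position $(i,i)$, $\beta_{i+1}$ in position $(i+1,i)$, and $\gamma_{i+1}$ in
position $(i,i+1)$. We write $\bT_{j,k}$ for its leading $j\times k$ part, and
$\bI_{j,k}$ for that of the identity.

\section{TriCG and TriMR}\label{sec:methods}
Given a run, define for $j\in\{k,k+1\}$
\[
\bS_{j,k}=\begin{bmatrix}\bI_{j,k}&\bT_{j,k}\\ \bT_{k,j}^\top&-\bI_{j,k}\end{bmatrix},
\qquad
\mb d=\begin{bmatrix}\beta_1\be_1\\ \gamma_1\be_1\end{bmatrix}\in\R^{2j}.
\]
The iterates are $\bs_k=\bW_k\bz_k$, where $\bz_k^{\TCG}$ solves
$\bS_{k,k}\bz=\mb d$ and $\bz_k^{\TMR}$ attains
\[
\phi_k=\min_{\bz}\|\mb d-\bS_{k+1,k}\bz\|,\qquad \phi_0=\|\mb d\|.
\]
Throughout the paper, errors occur only in the SSY process. The projected
problems and the products $\bW_k\bz_k$ are evaluated exactly.

The identity $\bz^\top\mb J\bS_{k,k}\bz=\|\bz\|^2$ gives
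\begin{equation}\label{eq:coercive}
\|\bS_{k+1,k}\bz\|\ge\|\bS_{k,k}\bz\|\ge\|\bz\|.
\end{equation}
Thus both iterates exist for every run, and $\|\bz_k\|\le\|\mb d\|$. Let
$\mb t_k=\mb d-\bS_{k+1,k}\bz_k$, and let $\bz_k^{(i)}\in\R^2$ hold the
coefficients of $\bu_i$ and $\bv_i$ in $\bs_k$. By \eqref{eq:run}, the residual is
\begin{equation}\label{eq:res}
\mb r_k=\mb f-\bK\bs_k
=(\mb f-\bW_{k+1}\mb d)+\bW_{k+1}\mb t_k-\sum_{i=1}^k\bF_i\bz_k^{(i)}.
\end{equation}

The next lemma is contained in \cite[Theorems~4.1 and~5.1]{DF} and their proofs.
We include the argument to show that it allows $\beta_i$ or $\gamma_i$ to vanish.

\begin{lemma}\label{lem:exact}
Suppose that a run has no local errors, that $\bW_{k+1}$ has orthonormal columns,
and that $\mb f=\bW_{k+1}\mb d$. Then both methods satisfy
\[
\|\bs_\star-\bs_k\|\le\phi_k\le\|\pi(\bK^2)\mb f\|
\]
for every polynomial $\pi$ of degree at most $k/2$ with $\pi(0)=1$.
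\end{lemma}

\begin{proof}
Here $\phi_k=\|\mb r_k^{\TMR}\|$ is the least residual norm over $\range(\bW_k)$.
This space contains $\mb f,\bK\mb f,\dots,\bK^{k-1}\mb f$, which gives the second
inequality. Let $\mb x$ and $\mb y$ be the errors of TriCG and TriMR. Then
$\|\mb y\|\le\|\bK\mb y\|=\phi_k$. The vector $\bK\mb x$ is orthogonal to
$\range(\bW_k)$, which contains $\mb J(\mb x-\mb y)$. Since $\mb J$ commutes with
$\bK^2$,
\[
\|\mb x\|^2=\mb x^\top\mb J\bK\mb x=\mb y^\top\mb J\bK\mb x
\le\|\bK\mb J\mb y\|\,\|\mb x\|=\phi_k\|\mb x\|.\qedhere
\]
\end{proof}

\section{Instability of the standard process}\label{sec:unstable}
We use one kind of error. To \emph{tilt $\bv_j$ by $\epsilon$} means to replace
it, as soon as it is computed, by $\cos\epsilon\,\bv_j+\sin\epsilon\,\bv_{j-1}$, and
to perform every other operation of the standard process exactly. This gives a
standard run with $\epsilon_{j-1}=\epsilon$ and all other accuracies zero.

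In such a run, \eqref{eq:std} makes $\bu_{i+1}$ orthogonal to $\bu_i$ for every
$i$. Therefore $\alpha_i=\bu_i^\top\bA\bv_i$. Multiplying the second line of
\eqref{eq:ssy} by $\bv_i^\top$ then gives
\begin{equation}\label{eq:parasite}
\gamma_{i+1}\bv_i^\top\bv_{i+1}=-\beta_i\bv_{i-1}^\top\bv_i,\qquad i\ge j.
\end{equation}
The error is thus multiplied by a product of ratios $\beta_i/\gamma_{i+1}$. In the
symmetric Lanczos process $\beta_i=\gamma_i$, and this product telescopes. In the
SSY process it need not.

\subsection{Exponential growth for tall matrices}
The following theorem shows that exponential growth is the rule when $\bA$ is tall
and has full rank.

\begin{theorem}\label{thm:growth}
Let $\bA$ have full column rank and condition number $\kappa=\sigma_1/\sigma_n>1$.
Let $\mb b_0\ne\mb 0$ be the orthogonal projection of $\mb b$ onto the null space
of $\bA^\top$. Suppose that the exact standard process completes $k\ge2$ steps
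without stopping. If $\bv_2$ is tilted by $\epsilon$, then
\[
\lim_{\epsilon\to0^+}\frac{|\bv_k^\top\bv_{k+1}|}{\epsilon}
\ge\frac{\gamma_2\|\mb b_0\|^2}{4\kappa\sigma_1\|\mb b\|^2}
\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)^{k-2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:parasite} and continuity, the limit equals
$(\gamma_2/\gamma_{k+1})\prod_{i=2}^k\beta_i/\gamma_i$, evaluated for the exact
process. All quantities below refer to that process. Put
\[
\mb x=\mb b_0/\|\mb b_0\|,\qquad \mb y=\bA(\bA^\top\bA)^{-1}\bv_1,\qquad
x_i=\mb x^\top\bu_i,\qquad y_i=\mb y^\top\bu_i.
\]
Since $\bA^\top\mb x=\mb 0$ and $\bA^\top\mb y=\bv_1$,
\[
\gamma_ix_{i-1}+\alpha_ix_i+\beta_{i+1}x_{i+1}=0,\qquad
\gamma_iy_{i-1}+\alpha_iy_i+\beta_{i+1}y_{i+1}=\bv_1^\top\bv_i.
\]
Hence $w_i=x_iy_{i+1}-x_{i+1}y_i$ satisfies $\beta_2w_1=x_1$ and
$\beta_{i+1}w_i=\gamma_iw_{i-1}$ for $i\ge2$. It follows that
\begin{equation}\label{eq:wronskian}
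\prod_{i=2}^k\frac{\beta_i}{\gamma_i}=\frac{x_1}{\beta_{k+1}w_k},\qquad
x_1=\frac{\|\mb b_0\|}{\|\mb b\|}.
\end{equation}

By the Cauchy--Schwarz and Bessel inequalities, $|w_k|$ is at most the product of
the distances of $\mb x$ and $\mb y$ from $\range(\bU_{k-1})$. This space is
spanned by the first $k-1$ terms of the sequence
$\mb b,\bA\bv_1,\bA\bA^\top\mb b,\bA\bA^\top\bA\bv_1,\dots$. Let $\pi_j$ be the
Chebyshev polynomial of degree $j$ for $[\sigma_n^2,\sigma_1^2]$, scaled so that
$\pi_j(0)=1$. On that interval $|\pi_j|\le2q^j$, where $q=(\kappa-1)/(\kappa+1)$.
With $j=\lfloor(k-2)/2\rfloor$ and $j'=\lfloor(k-1)/2\rfloor$, the space contains
\[
\pi_j(\bA\bA^\top)\mb b/\|\mb b_0\|\qquad\text{and}\qquad
\mb y-\pi_{j'}(\bA\bA^\top)\mb y.
\]
So the two distances are at most $2q^j\|\mb b\|/\|\mb b_0\|$ and
$2q^{j'}/\sigma_n$. Insert these bounds in \eqref{eq:wronskian}, and use
$j+j'=k-2$ and $\beta_{k+1},\gamma_{k+1}\le\sigma_1$.
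\end{proof}

\subsection{Loss of linear convergence}
In the Lanczos process, loss of orthogonality leaves the Chebyshev convergence
rate essentially intact. The next theorem shows that the loss described by
\eqref{eq:parasite} is more serious.

\begin{theorem}\label{thm:fail}
For every $\theta>0$ there are an integer $p$ and constants $c,\epsilon_*>0$ with
the following property. For all $0<\epsilon<\epsilon_*$ and $n\ge p+2$, there is a
matrix $\bA\in\R^{(n+1)\times n}$ with all singular values in $[1.3,2.1]$ such
that, for $\mb b=\be_1$ and $\mb c=\be_1$:
\begin{enumerate}
\item[(a)] The exact process has $\beta_k,\gamma_k\ge\epsilon^\theta$ for $k\le n$.
For both methods, $\|\mb r_{2j}\|\le5\,(0.4)^j\|\mb f\|$ whenever $2j<n$.
\item[(b)] If $\bv_3$ is tilted by $\epsilon$, the standard process never stops,
and $\beta_k,\gamma_k\ge(k-p)/4$ for all $k\ge p+2$.
\item[(c)] In the tilted run, the residuals of both TriCG and TriMR satisfy
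\[
\|\mb r_k\|\ge c\,k^{-2}-2\epsilon\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{theorem}

Thus a residual norm $t\ge\epsilon$ requires at least $\sqrt{c/(3t)}$ steps. For
large $n$, exact arithmetic needs $O(\log(1/t))$. Part (b) also excludes a theorem
of Greenbaum's type, since an exact run never has an entry of $\bT_{k,k}$ larger
than the norm of its matrix.

We first construct $\bA$. Fix an integer $\nu\ge3$ with $\nu-\frac32\ge1/\theta$.
Put $p=2\nu$ and $\rho=\epsilon^{1/(\nu-3/2)}$. For a number $0<\tau<1$, chosen
below independently of $\epsilon$, let
\[
(a_l,\tau_l)=(2,\tau)\quad(1\le l\le\nu-2),\qquad
(a_{\nu-1},\tau_{\nu-1})=(2,\sqrt\tau),\qquad (a_\nu,\tau_\nu)=(1,1).
\]
Define
\begin{equation}\label{eq:example}
\begin{aligned}
\bA\be_{2l}&=a_l\be_{2l-1}+\tau_l\be_{2l+1}&&\text{for }1\le l\le\nu,\\
\bA\be_k&=\rho\,\be_{k-1}+2\,\be_{k+1}&&\text{for all other }k\le n.
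\end{aligned}
\end{equation}
This matrix is tridiagonal with zero diagonal. The exact process therefore gives
$\bu_k=\be_k$, $\bv_k=\be_k$, and $\alpha_k=0$, and for $2\le k\le n$ the numbers
$\beta_k,\gamma_k$ are the off-diagonal entries of $\bA$.

Let $\bA_0$ be the matrix obtained for $\rho=\tau=0$, so that
$\|\bA-\bA_0\|\le\sqrt\tau+\rho$. The columns of $\bA_0$ are orthogonal. All have
norm $2$, except $\bA_0\be_p=\be_{p-1}+\be_{p+1}$.

The proof has two stages. The error first grows until $\bv_{p+1}$ is almost equal
to $\bv_p$. The run is then trapped near an orbit with linearly growing
coefficients. To control the residuals, we also follow the scalar recurrence
\begin{equation}\label{eq:scalar}
\begin{aligned}
\beta_{i+1}x_{i+1}&=y_i-\alpha_ix_i-\gamma_ix_{i-1},\\
\gamma_{i+1}y_{i+1}&=-x_i-\alpha_iy_i-\beta_iy_{i-1},
\end{aligned}
\qquad x_0=y_0=0.
\end{equation}
These equations for $1\le i\le k$ say that $(x_1,\dots,x_{k+1},y_1,\dots,y_{k+1})$
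is orthogonal to $\range(\bS_{k+1,k})$.

\begin{lemma}\label{lem:entry}
Fix $\nu$ and $\tau$, tilt $\bv_3$ by $\epsilon$, and let $\epsilon\to0$. For small
$\epsilon$ the run completes $p$ steps, and
\[
(\bu_p,\bu_{p+1},\bv_p,\bv_{p+1},\beta_{p+1},\gamma_{p+1})
\to(\be_p,\be_{p+1},\be_p,\bh,1,0),\qquad \|\bh-\be_p\|\le4^\nu\sqrt\tau.
\]
For $i\le p+1$, the numbers $\beta_i,\gamma_i$ differ from their exact values by
$o(1)$, and the solution of \eqref{eq:scalar} with $(x_1,y_1)=(1,0)$ has
$x_i,y_i=O(1)$. These estimates do not depend on $n$.
\end{lemma}

\begin{proof}
The first $p$ steps involve only the first $p+1$ coordinates, so $n$ plays no role.
Put $\eta_l=\epsilon\rho^{2-l}$. Then $\eta_{l+1}=\eta_l/\rho$ and
$\eta_\nu=\sqrt\rho$. We prove the following for $l=2,\dots,\nu$, with $k=2l-1$ and
$\eta=\eta_l$:
\begin{enumerate}
\item[(i)] $\bv_k=\be_k+\eta\bh_l+o(\eta)$, where
$\bh_l\in\spn\{\be_2,\be_4,\dots,\be_{k-1}\}$ is independent of $\epsilon$;
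\item[(ii)] $\bu_{k-1},\bu_k,\bv_{k-1},\beta_k,\gamma_k$ are within $o(\eta)$ of
their exact values;
\item[(iii)] $x_k,y_{k-1}=O(1)$ and $x_{k-1},y_k=O(\eta)$.
\end{enumerate}
For $l=2$ this holds with $\bh_2=\be_2$, since $x_2=y_3=0$.

Assume (i)--(iii) for some $l$. Write $\bA\bh_l=\chi\be_k+\mb w$, where
$\chi=\tau_{l-1}\be_{k-1}^\top\bh_l$ and
$\mb w\in\spn\{\be_1,\be_3,\dots,\be_{k-2}\}$. Up to terms $o(\eta)$, step $k$ gives
\[
\alpha_k=\eta\chi,\quad \beta_{k+1}=2,\quad
\bu_{k+1}=\be_{k+1}+\frac\eta2\mb w,\quad \gamma_{k+1}=a_l,\quad
\bv_{k+1}=\be_{k+1}-\frac{\eta\chi}{a_l}\be_k.
\]
The vector $\mb w$ is orthogonal to $\bA\be_{k+1}$. So step $k+1$ gives
$\alpha_{k+1}=-2\eta\chi/a_l+o(\eta)$ and
\begin{equation}\label{eq:stage}
\beta_{k+2}\bu_{k+2}=\tau_l\be_{k+2}+O(\eta),\qquad
\gamma_{k+2}\bv_{k+2}=\rho\,\be_{k+2}+\eta\bh_{l+1}+o(\eta),
\end{equation}
where
\begin{equation}\label{eq:h}
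\bh_{l+1}=\Bigl(\frac12\bA^\top\mb w-2\bh_l\Bigr)+\frac{2\chi}{a_l}\be_{k+1}.
\end{equation}
The term in parentheses lies in $\spn\{\be_2,\be_4,\dots,\be_{k-1}\}$. From
\eqref{eq:scalar} we obtain, in turn, $x_{k+1}=O(\eta)$, $y_{k+1}=O(1)$,
$x_{k+2}=O(1)$, and $\gamma_{k+2}y_{k+2}=O(\eta)$.

If $l<\nu$, then $\eta=o(\rho)$, and normalizing \eqref{eq:stage} yields
(i)--(iii) for $l+1$. If $l=\nu$, then $\rho=o(\eta)$. We show next that
$\bh_{\nu+1}\ne\mb 0$. Granting this, $\gamma_{p+1}\sim\eta\|\bh_{\nu+1}\|$, so
$y_{p+1}=O(1)$ and $\bv_{p+1}\to\bh=\bh_{\nu+1}/\|\bh_{\nu+1}\|$.

In the coordinates indicated above, the map $\bh_l\mapsto\mb w$ is a square
bidiagonal matrix $\mb C$ with diagonal $2$ and subdiagonal $\tau$. The term in
parentheses in \eqref{eq:h} is $\frac12(\mb C^\top\mb C-4\bI)\bh_l$, and its norm is
at most $3\tau\|\bh_l\|$. By induction,
\[
\be_{2l-2}^\top\bh_l=\tau^{l-2},\qquad \|\bh_l\|\le(4\tau)^{l-2},\qquad 2\le l\le\nu.
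\]
At the last stage $\be_p^\top\bh_{\nu+1}=2\tau^{\nu-3/2}>0$, and the rest of
$\bh_{\nu+1}$ has norm at most $3\tau(4\tau)^{\nu-2}$. The quotient of the second
number by the first bounds $\|\bh-\be_p\|$ and is at most $4^\nu\sqrt\tau$.
\end{proof}

\begin{lemma}\label{lem:trap}
There are absolute constants $\delta_0\in(0,0.1)$ and $C$ with the following
property. Suppose that $\|\bA-\bA_0\|\le\delta_0$, that $\bu_p\perp\bu_{p+1}$, and
that each entry of $(\bu_p,\bu_{p+1},\bv_p,\bv_{p+1},\beta_{p+1},\gamma_{p+1})$ is
within $\delta_0$ of the corresponding entry of $(\be_p,\be_{p+1},\be_p,\be_p,1,0)$.
Then the standard process, continued exactly, never stops. For $j\ge2$ it satisfies
$j/4\le\beta_{p+j},\gamma_{p+j}\le j$, and every solution of \eqref{eq:scalar}
satisfies
\[
|x_{p+j}|+|y_{p+j}|\le Cj^{3/2}\bigl(|x_p|+|y_p|+|x_{p+1}|+|y_{p+1}|\bigr).
\]
\end{lemma}

\begin{proof}
In this proof we subtract $p$ from the indices of all sequences, but not from
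those of the vectors $\be_i$.

\emph{The reference orbit.} For $\bA_0$ and the stated limiting data, direct
substitution in \eqref{eq:ssy} gives
\[
\bu_1^0=\be_{p+1},\quad \bu_2^0=\be_{p-1},\quad \bv_1^0=\be_p,\quad \bv_2^0=-\be_p,
\qquad \bu_{i+2}^0=-\bu_i^0,\quad \bv_{i+2}^0=-\bv_i^0\quad(i\ge1),
\]
with $\alpha_i^0=(-1)^{i+1}$, $\beta_i^0=\lceil i/2\rceil$, and
$\gamma_i^0=\lfloor i/2\rfloor$.

Let $\mu>0$ be a small absolute constant, and fix an odd $j_0\ge1/\mu$. The
constants in $O(\cdot)$ below are independent of $\mu$, the indices, and the
dimensions. Along the reference orbit every divisor is at least $1$. Hence we can
choose $\delta_0\le\mu^2$, depending only on $\mu$, so that all vectors and
coefficients up to index $j_0+1$ are within $\mu^2$ of their reference values.

We claim that all later vectors exist and are within $\mu$ of their reference
values. Suppose that this first fails at the index $i_*>j_0+1$.

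\emph{The coefficients.} Let $\bm\Pi_i$ be the orthogonal projector onto the
complement of $\spn\{\bu_{i-1},\bu_i\}$. Since $\bu_{i-1}\perp\bu_i$, we can write
\eqref{eq:ssy} as
\begin{equation}\label{eq:split}
\begin{aligned}
\beta_{i+1}\bu_{i+1}&=-(\gamma_i-\bu_{i-1}^\top\bA\bv_i)\bu_{i-1}+\bm\Pi_i\bA\bv_i,\\
\gamma_{i+1}\bv_{i+1}&=-\beta_i\bv_{i-1}+(\bA^\top\bu_i-\alpha_i\bv_i).
\end{aligned}
\end{equation}
On the reference orbit, for $i\ge2$, the last term of each line vanishes and
$\bu_{i-1}^\top\bA\bv_i=-1$. Therefore, for $j_0<i<i_*$,
\begin{equation}\label{eq:coef}
\alpha_i=(-1)^{i+1}+O(\mu),\qquad \beta_{i+1}=\gamma_i+1+O(\mu),\qquad
\gamma_{i+1}=\beta_i+O(\mu).
\end{equation}
Summation gives $\beta_i,\gamma_i=\frac i2(1+O(\mu))$ for $j_0\le i\le i_*$. In
particular, $\bu_{i_*}$ and $\bv_{i_*}$ exist.

\emph{A linear recurrence.} Let $\bm\Sigma=2\bI+O(\mu^2)$ hold the $n-1$ largest
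singular values of $\bA$, and let $\bar\bU,\bar\bV$ hold the corresponding singular
vectors. Then $\mb x_i=\bar\bU^\top\bu_i$ and $\mb y_i=\bar\bV^\top\bv_i$ satisfy
\[
\beta_{i+1}\mb x_{i+1}=\bm\Sigma\mb y_i-\alpha_i\mb x_i-\gamma_i\mb x_{i-1},\qquad
\gamma_{i+1}\mb y_{i+1}=\bm\Sigma\mb x_i-\alpha_i\mb y_i-\beta_i\mb y_{i-1}.
\]
We treat one coordinate $(x_i,y_i)$ of this system together with
\eqref{eq:scalar}. Put $(s,t)=(2,2)$ in the first case and $(s,t)=(1,-1)$ in the
second. For odd $j\ge j_0$ with $j+3\le i_*$, let
\[
\mb q_j=(x_j+x_{j+1},\ y_{j+1}-y_j,\ x_j-x_{j+1},\ y_{j+1}+y_j)^\top.
\]
By \eqref{eq:coef}, with errors $O(\mu\|\mb q_j\|/j)$,
\begin{align*}
x_{j+2}&=-x_j+\tfrac2j(sy_{j+1}+x_j+x_{j+1}),&
y_{j+2}&=-y_j+\tfrac2j(tx_{j+1}+y_{j+1}),\\
x_{j+3}&=-x_{j+1}+\tfrac2j(-sy_j+x_j+x_{j+1}),&
y_{j+3}&=-y_{j+1}+\tfrac2j(-tx_j+y_j).
\end{align*}
Equivalently,
\[
\mb q_{j+2}=-\Bigl(\bI+\frac2j\bigl(\mb G+O(\mu)\bigr)\Bigr)\mb q_j,\qquad
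\mb G=\diag\left(\begin{bmatrix}-2&-s\\ t&1\end{bmatrix},
\begin{bmatrix}0&-s\\ t&-1\end{bmatrix}\right).
\]
The eigenvalues of $\mb G$ are the roots of $\lambda^2+\lambda+st-2$ and
$\lambda^2+\lambda+st$. In the first case all have real part $-\frac12$. In the
second case the largest is $(\sqrt{13}-1)/2<1.31$. In each case they are distinct,
so we may use the Euclidean norm $|\cdot|$ in an eigenbasis of $\mb G$. For small
$\mu$, one application of the map multiplies this norm by at most
\[
1-\tfrac1{2j}\le(1+\tfrac2j)^{-1/4}\qquad\text{or}\qquad
1+\tfrac3j\le(1+\tfrac2j)^{3/2},
\]
respectively. Consequently
\begin{equation}\label{eq:powers}
|\mb q_j|\le(j_0/j)^{1/4}|\mb q_{j_0}|\ \text{ in the first case},\qquad
|\mb q_j|\le(j/j_0)^{3/2}|\mb q_{j_0}|\ \text{ in the second},
\end{equation}
for odd $j$ with $j_0\le j<i_*$.

\emph{The contradiction.} The singular value $2$ of $\bA_0$ is separated from
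$\sqrt2$ and $0$. By the $\sin\Theta$ theorem~\cite{DK}, the plane
$\range(\bar\bU)^\perp$ and the line $\range(\bar\bV)^\perp$ are within $O(\mu^2)$
of $\spn\{\be_{p-1},\be_{p+1}\}$ and $\spn\{\be_p\}$. Hence
$\mb x_i,\mb y_i=O(\mu^2)$ for $i=j_0,j_0+1$. Square the first bound in
\eqref{eq:powers} and sum over the coordinates. One further step costs only a
constant factor, so
\begin{equation}\label{eq:decay}
\|\mb x_i\|+\|\mb y_i\|=O\bigl(\mu^2(j_0/i)^{1/4}\bigr),\qquad j_0\le i\le i_*.
\end{equation}
The vector $\bA\bv_i$ is at distance $\|\bm\Sigma\mb y_i\|$ from the plane
$\range(\bar\bU)^\perp$. The largest angle between this plane and
$\spn\{\bu_{i-1},\bu_i\}$ has sine at most $\|\mb x_{i-1}\|+\|\mb x_i\|$. Thus
$\|\bm\Pi_i\bA\bv_i\|$ also obeys the bound \eqref{eq:decay}, and \eqref{eq:split}
gives
\[
\|\bu_{i+1}+\bu_{i-1}\|=O\bigl(\mu^2j_0^{1/4}i^{-5/4}\bigr),\qquad j_0<i<i_*.
\]
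These terms sum to $O(\mu^2)$, so $\bu_{i_*}=\bu_{i_*}^0+O(\mu^2)$. By
\eqref{eq:decay}, $\bv_{i_*}=\pm\be_p+O(\mu^2)$. By \eqref{eq:split},
$\bv_{i_*}=-\bv_{i_*-2}+O(\mu)$, so the sign is that of $\bv_{i_*}^0$. For small
$\mu$ both vectors are within $\mu$ of their reference values, contrary to the
choice of $i_*$.

The claim is proved. The estimate $\beta_i,\gamma_i=\frac i2(1+O(\mu))$ and the
second bound in \eqref{eq:powers} therefore hold for all indices from $j_0$ on. The
first $j_0$ steps follow the reference orbit and increase a solution of
\eqref{eq:scalar} by at most a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Define $\tau$ by $4^\nu\sqrt\tau=\delta_0/2$. For small $\epsilon$ we have
$\epsilon^\theta\le\rho\le\tau$ and $\|\bA-\bA_0\|\le\delta_0$. This gives the bounds
on the singular values and on the exact coefficients. The eigenvalues of $\bK^2$
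lie in $[1,5.41]$, and $(\sqrt{5.41}-1)/(\sqrt{5.41}+1)<0.4$. Lemma~\ref{lem:exact}
with a Chebyshev polynomial, together with $\|\bK\|<2.5$, proves (a).

By Lemma~\ref{lem:entry}, the tilted run satisfies the hypotheses of
Lemma~\ref{lem:trap} for small $\epsilon$. This proves (b).

In the proof of (c), the constants $C_1,C_2$ depend only on $\theta$. Let
$\bm\psi\in\R^{2k+2}$ contain the solution of \eqref{eq:scalar} with
$(x_1,y_1)=(1,0)$. The two lemmas give $\|\bm\psi\|\le C_1k^2$. For either method,
$\bm\psi^\top\mb t_k=\bm\psi^\top\mb d=1$. Hence
\begin{equation}\label{eq:tlow}
\|\mb t_k\|\ge C_1^{-1}k^{-2}.
\end{equation}
The only local error has $\|\bF_2\|\le\epsilon$, and $\|\bz_k\|\le\sqrt2$. So
\eqref{eq:res} gives $\|\mb r_k\|\ge\|\bW_{k+1}\mb t_k\|-2\epsilon$. For TriCG, only
the coefficients of $\bu_{k+1}$ and $\bv_{k+1}$ in $\mb t_k$ can be nonzero. Then
$\|\bW_{k+1}\mb t_k\|=\|\mb t_k\|$, and (c) follows.

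For TriMR we must rule out cancellation in $\bW_{k+1}\mb t_k$. Put $l=k+1$ and write
$\mb t_k=(x_1,\dots,x_l,y_1,\dots,y_l)^\top$. The normal equations say that
\eqref{eq:scalar} holds for $i\le k$. Define $x_{l+1},y_{l+1}$ by \eqref{eq:scalar}
with $i=l$. Multiply the first line of \eqref{eq:scalar} by $y_i$ and the second by
$x_i$, subtract, and sum over $i\le l$. The sum telescopes to
\begin{equation}\label{eq:green}
\|\mb t_k\|^2=\beta_{l+1}y_l\,x_{l+1}-\gamma_{l+1}y_{l+1}\,x_l.
\end{equation}
Since every $\mb g_i$ vanishes, the first block of $\bK\bW_l\mb t_k$ is
\[
\sum_{i=1}^l(x_i\bu_i+y_i\bA\bv_i)=\beta_{l+1}y_l\,\bu_{l+1}-\gamma_{l+1}y_{l+1}\,\bu_l.
\]
The vectors $\bu_l,\bu_{l+1}$ are orthonormal, so \eqref{eq:green} yields
\[
\|\mb t_k\|^2\le\|\bK\bW_l\mb t_k\|\,(x_l^2+x_{l+1}^2)^{1/2}.
\]
We have $|\alpha_l|\le\|\bA\|$, and by the two lemmas
$(1+|\alpha_l|+\gamma_l)/\beta_{l+1}$ is bounded independently of $l$, $n$, and
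$\epsilon$. Thus \eqref{eq:scalar} gives $(x_l^2+x_{l+1}^2)^{1/2}\le C_2\|\mb t_k\|$.
It follows that $\|\bW_l\mb t_k\|\ge\|\mb t_k\|/(C_2\|\bK\|)$, and \eqref{eq:tlow}
completes the proof.
\end{proof}

\section{A backward error bound}\label{sec:backward}
We now identify the quantity that decides stability. For an arbitrary run, define
the \emph{defects}
\begin{equation}\label{eq:defect}
\delta_i=\bu_i^\top\bA\bv_i-\gamma_i\bu_i^\top\bu_{i-1}-\beta_i\bv_i^\top\bv_{i-1}-\alpha_i,
\qquad i\ge1.
\end{equation}
In a balanced run, $|\delta_i|\le\epsilon_i\omega_i$. In a standard run, $\delta_i$
is within $\epsilon_i\omega_i$ of $-\beta_i\bv_i^\top\bv_{i-1}$, which is the quantity
amplified by \eqref{eq:parasite}.

The following theorem lifts a run to $k+1$ copies of $\bA$. The idea of such a lift
is due to Chen~\cite{Chen}, after Paige~\cite{P10}, and block lifts appear in
\cite{Sinha,Kny}. We need a lift that preserves the SQD structure and a bound that
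does not involve local orthogonality, because the balanced process enforces it in
neither sequence. We obtain both by writing the lift as a product of elementary
Blaschke--Potapov factors.

\begin{theorem}\label{thm:lift}
For every run of $k$ steps there are matrices $\widehat\bU_{k+1},\widehat\bV_{k+1}$
with $k+1$ orthonormal columns and a matrix $\widehat\bA=\bI_{k+1}\otimes\bA+\mb E$
such that
\begin{equation}\label{eq:lifted}
\widehat\bA\widehat\bV_k=\widehat\bU_{k+1}\bT_{k+1,k},\qquad
\widehat\bA^\top\widehat\bU_k=\widehat\bV_{k+1}\bT_{k,k+1}^\top,
\end{equation}
where $\widehat\bU_k,\widehat\bV_k$ consist of the first $k$ columns, and
\[
\|\mb E\|\le\sum_{i=1}^k\bigl(16\|\bF_i\|+9|\delta_i|\bigr).
\]
\end{theorem}

\begin{proof}
Put
\[
\bQ_i=\begin{bmatrix}\bu_i&\mb 0\\ \mb 0&\bv_i\end{bmatrix},\qquad
\bB_i=\begin{bmatrix}0&\beta_i\\ \gamma_i&0\end{bmatrix},\qquad
\mb Y=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
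\]
Then $\bQ_0=\mb 0$, $\bQ_i^\top\bQ_i=\bI$ for $i\ge1$, and \eqref{eq:run} reads
\begin{equation}\label{eq:block}
\bK_0\bQ_i=\bQ_{i-1}\bB_i^\top+\alpha_i\bQ_i\mb Y+\bQ_{i+1}\bB_{i+1}+\bF_i.
\end{equation}
Multiplying by $\bQ_i^\top$ and using \eqref{eq:defect}, we find
\begin{equation}\label{eq:D}
\mb D_i:=\bQ_i^\top\bQ_{i+1}\bB_{i+1}-\bB_i\bQ_{i-1}^\top\bQ_i
=\delta_i\mb Y-\bQ_i^\top\bF_i.
\end{equation}

\emph{The lifted vectors.} Let $z$ range over the unit circle, put $\zeta=z-1$, and
define
\[
\bm\Pi_i=\bQ_i\bQ_i^\top,\qquad \bm\Theta_i=\bI+\zeta\bm\Pi_i,\qquad
\bm\Phi_i=\bm\Theta_1\cdots\bm\Theta_i,\qquad \bP_i=\bm\Phi_{i-1}\bQ_i,
\]
with $\bm\Phi_0=\bI$ and $\bP_0=\mb 0$. Each $\bm\Theta_i$ is unitary, so
$\bP_i^*\bP_i=\bI$ for $i\ge1$. For $j>i$,
\[
\bP_i^*\bP_j=z\,\bQ_i^\top\bm\Theta_{i+1}\cdots\bm\Theta_{j-1}\bQ_j
\]
has mean zero on the circle. Thus the columns of $\bP_1,\dots,\bP_{k+1}$ are
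orthonormal in $L^2$ of the circle with normalized measure.

Each $\bm\Theta_i$ is block diagonal, so
$\bP_i=\diag(\widehat\bu_i(z),\widehat\bv_i(z))$ for real vector polynomials of
degree at most $k$. We identify such a polynomial with the stack of its $k+1$
coefficients. By Parseval's identity this preserves inner products, and it turns
multiplication by $\bA$ into $\bI_{k+1}\otimes\bA$. The stacks $\widehat\bu_i$ and
$\widehat\bv_i$ are the columns of $\widehat\bU_{k+1}$ and $\widehat\bV_{k+1}$.

\emph{An intertwining identity.} Let $\bX_i=\bQ_{i+1}\bB_{i+1}\bQ_i^\top$ and
$\mb L_i=\bK_0+\zeta\bX_i+\bar\zeta\bX_i^\top$, so that $\mb L_0=\bK_0$. We have
$\bX_{i-1}^\top\bm\Pi_i=\bX_{i-1}^\top$, $\bm\Pi_i\bX_i^\top=\bX_i^\top$, and
$\bar\zeta(1+\zeta)=-\zeta$. Expanding gives
\begin{align*}
\mb L_{i-1}\bm\Theta_i-\bm\Theta_i\mb L_i
={}&\zeta\bigl(\bK_0\bm\Pi_i-\bm\Pi_i\bK_0+\bX_{i-1}-\bX_i-\bX_{i-1}^\top+\bX_i^\top\bigr)\\
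&+\zeta^2\bigl(\bX_{i-1}\bm\Pi_i-\bm\Pi_i\bX_i\bigr).
\end{align*}
By \eqref{eq:block},
$\bK_0\bm\Pi_i=\bX_{i-1}^\top+\alpha_i\bQ_i\mb Y\bQ_i^\top+\bX_i+\bF_i\bQ_i^\top$.
Substituting this and its transpose, we obtain
\begin{equation}\label{eq:lax}
\mb L_{i-1}\bm\Theta_i-\bm\Theta_i\mb L_i
=\zeta(\bF_i\bQ_i^\top-\bQ_i\bF_i^\top)-\zeta^2\bQ_i\mb D_i\bQ_i^\top.
\end{equation}
Multiply \eqref{eq:lax} by $\bm\Phi_{i-1}$ on the left and $\bm\Phi_i^*$ on the
right. It follows that
\[
\mb G_i:=\bm\Phi_{i-1}\mb L_{i-1}\bm\Phi_{i-1}^*-\bm\Phi_i\mb L_i\bm\Phi_i^*
\quad\text{satisfies}\quad \|\mb G_i\|\le4\|\bF_i\|+4\|\mb D_i\|
\]
at every point of the circle. Moreover,
$\bK_0=\bm\Phi_{i-1}\mb L_{i-1}\bm\Phi_{i-1}^*+\sum_{j<i}\mb G_j$.

\emph{The lifted residual.} From \eqref{eq:block} and the definition of $\mb D_i$,
\[
\mb L_{i-1}\bQ_i=\bar z\,\bQ_{i-1}\bB_i^\top+\alpha_i\bQ_i\mb Y
+\bm\Theta_i\bQ_{i+1}\bB_{i+1}+\bF_i-\zeta\bQ_i\mb D_i.
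\]
Multiply by $\bm\Phi_{i-1}$ and use $\bar z\,\bm\Phi_{i-1}\bQ_{i-1}=\bP_{i-1}$. This
gives
\begin{align*}
\mb R_i&:=\bK_0\bP_i-\bP_{i-1}\bB_i^\top-\alpha_i\bP_i\mb Y-\bP_{i+1}\bB_{i+1}\\
&\phantom{:}=\bm\Phi_{i-1}(\bF_i-\zeta\bQ_i\mb D_i)+\sum_{j<i}\mb G_j\bP_i.
\end{align*}
Let $\mb a_1,\dots,\mb a_k\in\R^2$ satisfy $\sum_i\|\mb a_i\|^2=1$. Then
\[
\sum_i\mb R_i\mb a_i=\sum_i\bm\Phi_{i-1}(\bF_i-\zeta\bQ_i\mb D_i)\mb a_i
+\sum_j\mb G_j\sum_{i>j}\bP_i\mb a_i.
\]
Each inner sum has $L^2$ norm at most $1$. By \eqref{eq:D}, the whole expression has
$L^2$ norm at most
\[
\sum_i\bigl(5\|\bF_i\|+6\|\mb D_i\|\bigr)\le
\xi:=\sum_i\bigl(11\|\bF_i\|+6|\delta_i|\bigr).
\]
In terms of stacks, this says that
\[
\mb R=(\bI\otimes\bA)\widehat\bV_k-\widehat\bU_{k+1}\bT_{k+1,k},\qquad
\mb R'=(\bI\otimes\bA)^\top\widehat\bU_k-\widehat\bV_{k+1}\bT_{k,k+1}^\top
\]
have norm at most $\xi$. Orthonormality gives
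$\widehat\bU_k^\top\mb R=(\mb R')^\top\widehat\bV_k$. Therefore
\[
\mb E=-\mb R\widehat\bV_k^\top
-\widehat\bU_k(\mb R')^\top(\bI-\widehat\bV_k\widehat\bV_k^\top)
\]
satisfies $\mb E\widehat\bV_k=-\mb R$ and $\mb E^\top\widehat\bU_k=-\mb R'$, which is
\eqref{eq:lifted}. Its two terms act on orthogonal subspaces, so
$\|\mb E\|\le\sqrt2\,\xi$.
\end{proof}

\section{Convergence bounds for the balanced process}\label{sec:conv}
For $\Delta\ge0$, let $\Lambda_\Delta$ be the set of numbers $1+s^2$ with $s$ real and
within $\Delta$ of an eigenvalue of $\bK_0$. Define
\[
E_j(\Delta)=\min_{\deg\pi\le j,\ \pi(0)=1}\ \max_{t\in\Lambda_\Delta}|\pi(t)|.
\]
The following theorem holds for every $\bA$, $\mb b$, and $\mb c$, however small the
computed coefficients are.

\begin{theorem}\label{thm:conv}
Consider a balanced run of $k$ steps with $\sum_{i=0}^k\epsilon_i\le1/200$, and put
$\Delta=100\|\bA\|\sum_{i=1}^k\epsilon_i$. Then \eqref{eq:lifted} holds with
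$\|\mb E\|\le\Delta$, and
\begin{equation}\label{eq:phi}
\phi_i\le E_{\lfloor i/2\rfloor}(\Delta)\,\phi_0,\qquad 0\le i\le k.
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
\max\bigl\{\|\bs_\star-\bs_k^{\TCG}\|,\ \|\mb r_k^{\TMR}\|\bigr\}
\le3\sqrt{k+1}\,\phi_k+\epsilon_0\|\mb f\|+4\|\bA\|\sum_{i=1}^k\epsilon_i\phi_{i-1}.
\end{equation}
\end{theorem}

\begin{proof}
We first show by induction that $\omega_i\le4\|\bA\|$. This is clear for $i=1$. If it
holds for all indices below $i$, apply Theorem~\ref{thm:lift} to the first $i-1$
steps. Since $\|\bF_l\|,|\delta_l|\le\epsilon_l\omega_l$, the resulting perturbation
has norm at most
\[
25\sum_{l=1}^{i-1}\epsilon_l\omega_l\le\Delta\le\|\bA\|/2.
\]
By \eqref{eq:lifted}, $\beta_i,\gamma_i\le\frac32\|\bA\|$, so $\omega_i\le4\|\bA\|$.
The same estimate for all $k$ steps gives $\|\mb E\|\le\Delta$.

Let $\widehat\bK$ be the SQD matrix with identity diagonal blocks formed from
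$\widehat\bA$, and let
$\widehat{\mb f}=\diag(\widehat\bU_{k+1},\widehat\bV_{k+1})\mb d$. The lifted vectors
form a run for this system that satisfies the hypotheses of Lemma~\ref{lem:exact}.
It has the same projected problems as the given run. By Weyl's inequality, the
eigenvalues of $\widehat\bK^2$ lie in $\Lambda_\Delta$. The lemma gives
\eqref{eq:phi}. It also places both lifted iterates within $\phi_k$ of the lifted
solution, so
\begin{equation}\label{eq:zdiff}
\|\bz_k^{\TCG}-\bz_k^{\TMR}\|\le2\phi_k.
\end{equation}

Write $\bz=\bz_k^{\TMR}$. Let $\bz'$ be the TriMR coefficient vector of step $i-1$,
padded with zeros, with $\bz'=\mb 0$ for $i=1$. By \eqref{eq:coercive} and the
orthogonality of the least-squares residual,
\[
\|\bz^{(i)}\|\le\|\bz-\bz'\|\le\|\bS_{k+1,k}(\bz-\bz')\|
=(\phi_{i-1}^2-\phi_k^2)^{1/2}\le\phi_{i-1}.
\]
Since $\|\bW_{k+1}\|\le\sqrt{k+1}$, equation \eqref{eq:res} yields
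\[
\|\mb r_k^{\TMR}\|\le\sqrt{k+1}\,\phi_k+\epsilon_0\|\mb f\|
+4\|\bA\|\sum_{i=1}^k\epsilon_i\phi_{i-1}.
\]
Finally, $\|\bK^{-1}\|\le1$ and \eqref{eq:zdiff} give
$\|\bs_\star-\bs_k^{\TCG}\|\le\|\mb r_k^{\TMR}\|+2\sqrt k\,\phi_k$.
\end{proof}

We next make the rate in \eqref{eq:phi} explicit. Put $L=1+(\sigma_1+\Delta)^2$ and
\[
q(s)=\frac{\sqrt L-\sqrt{1+s^2}}{\sqrt L+\sqrt{1+s^2}},\qquad 0\le s\le\sigma_1.
\]

\begin{corollary}\label{cor:rates}
Let $\sigma_{\min}\ge0$ be the smallest singular value of $\bK_0$. For $j\ge0$,
\begin{equation}\label{eq:rate1}
E_j(\Delta)\le2\,q\bigl(\max\{\sigma_{\min}-\Delta,0\}\bigr)^j.
\end{equation}
If $\Delta\le\sigma_r$ and $j\ge1$, then
\begin{equation}\label{eq:rate2}
E_j(\Delta)\le\max\bigl\{\Delta^2,\ 2L\,q(\sigma_r-\Delta)^{j-1}\bigr\}.
\end{equation}
If also $r\ge2$ and $j\ge2$, then
\begin{equation}\label{eq:rate3}
E_j(\Delta)\le\max\bigl\{12\sigma_r\Delta,\ 2L^2q(\sigma_{r-1}-\Delta)^{j-2}\bigr\}.
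\end{equation}
\end{corollary}

\begin{proof}
Let $\pi_{j,s}$ be the Chebyshev polynomial of degree $j$ for $[1+s^2,L]$, scaled to
have value $1$ at $0$. If the interval is a point, take $(1-t/L)^j$. Then
$|\pi_{j,s}|\le2q(s)^j$ on the interval and $|\pi_{j,s}|\le1$ on $[0,L]$. This proves
\eqref{eq:rate1}.

For \eqref{eq:rate2}, use $(1-t)\pi_{j-1,\sigma_r-\Delta}(t)$. The points of
$\Lambda_\Delta$ outside the Chebyshev interval lie in $[1,1+\Delta^2]$, where this
polynomial has modulus at most $\Delta^2$.

For \eqref{eq:rate3}, use
$(1-t)\bigl(1-t/(1+\sigma_r^2)\bigr)\pi_{j-2,\sigma_{r-1}-\Delta}(t)$. At $t=1+s^2$
the product of the first two factors has modulus
$s^2|s^2-\sigma_r^2|/(1+\sigma_r^2)$. This is at most $\Delta^2$ for $|s|\le\Delta$,
at most $12\sigma_r\Delta$ for $\bigl||s|-\sigma_r\bigr|\le\Delta$, and at most $L^2$
on all of $\Lambda_\Delta$.
\end{proof}

For $\Delta=0$, the convergence factors in \eqref{eq:rate1}--\eqref{eq:rate3} are
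those of \cite[Theorems~5.1--5.3]{DF}. For a fixed accuracy $\epsilon_i=\epsilon$
with $200(k+1)\epsilon\le1$, we have $\sqrt L\le\frac32\|\bK\|$ and
$q(0)\le e^{-2/\sqrt L}$. Then \eqref{eq:main} becomes
\[
\max\bigl\{\|\bs_\star-\bs_k^{\TCG}\|,\ \|\mb r_k^{\TMR}\|\bigr\}
\le\Bigl(7\sqrt{k+1}\,\exp\Bigl(-\frac{2(k-1)}{3\|\bK\|}\Bigr)
+6k\|\bK\|\epsilon\Bigr)\|\mb f\|.
\]
On the system of Theorem~\ref{thm:fail}, with the same single error and $\epsilon$
small, both balanced methods have residual norms
$O(\sqrt k\,(0.4)^{k/2}+\epsilon)$.

Theorem~\ref{thm:conv} also covers an exact run in which some $\beta_i$ or $\gamma_i$
vanishes. So \eqref{eq:bal} gives an alternative to the treatment of breakdown in
\cite{DFZ}: continuing with any unit vector preserves the convergence factors.

\section{Extension to general systems and inexact solves}\label{sec:general}
For general $\mb M$ and $\mb N$, step $i\ge1$ of the balanced process is
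\begin{gather*}
\mb q=\bA\bv_i-\gamma_i\mb M\bu_{i-1},\qquad
\mb p=\bA^\top\bu_i-\beta_i\mb N\bv_{i-1},\qquad
\alpha_i=\bu_i^\top\mb q-\beta_i\bv_i^\top\mb N\bv_{i-1},\\
\beta_{i+1}\bu_{i+1}\approx\mb M^{-1}(\mb q-\alpha_i\mb M\bu_i),\qquad
\gamma_{i+1}\bv_{i+1}\approx\mb N^{-1}(\mb p-\alpha_i\mb N\bv_i).
\end{gather*}
Step $0$ is $\beta_1\bu_1\approx\mb M^{-1}\mb b$ and
$\gamma_1\bv_1\approx\mb N^{-1}\mb c$. The approximate solutions are normalized so that
$\|\bu_i\|_{\mb M}=\|\bv_i\|_{\mb N}=1$. The vector $\mb N\bv_{i-1}$ is already needed
for $\mb p$, so the correction costs one inner product. Put
$\mb H=\diag(\mb M,\mb N)$ and $\widetilde\bA=\mb M^{-1/2}\bA\mb N^{-1/2}$.

\begin{theorem}\label{thm:general}
Suppose that the two solves in step $i$ have relative errors at most $\epsilon_i/2$
in the $\mb M$-norm and the $\mb N$-norm, that all other operations are exact, and
that $\sum_{i=0}^k\epsilon_i\le1/200$. Then \eqref{eq:phi} and
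Corollary~\ref{cor:rates} hold with $\widetilde\bA$ in place of $\bA$, and
\[
\max\bigl\{\|\bs_\star-\bs_k^{\TCG}\|_{\mb H},\ \|\mb r_k^{\TMR}\|_{\mb H^{-1}}\bigr\}
\le3\sqrt{k+1}\,\phi_k+\epsilon_0\|\mb f\|_{\mb H^{-1}}
+4\|\widetilde\bA\|\sum_{i=1}^k\epsilon_i\phi_{i-1}.
\]
\end{theorem}

\begin{proof}
We use the change of variables of \cite[Section~7]{DF}. The unit vectors
$\mb M^{1/2}\bu_i$ and $\mb N^{1/2}\bv_i$ form a run for $\widetilde\bA$ with
right-hand side $\mb H^{-1/2}\mb f$. In this run \eqref{eq:bal} holds exactly, so
$|\alpha_i|\le\omega_i$. The exact solutions of the two systems in step $i\ge1$
therefore have weighted norms at most $2\omega_i$. Hence the run is balanced with
accuracies $\epsilon_i$. Its errors and residuals are
$\mb H^{1/2}(\bs_\star-\bs_k)$ and $\mb H^{-1/2}\mb r_k$, and Theorem~\ref{thm:conv}
applies.
\end{proof}

The number $\phi_{i-1}$ is known before step $i$. Given a step budget $k$ and a target
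$t>0$, one may take $\epsilon_0\le1/(200(k+1))$ and
\[
\epsilon_i=\min\Bigl\{\frac1{200(k+1)},\ \frac{t}{4k\|\widetilde\bA\|\phi_{i-1}}\Bigr\},
\qquad 1\le i\le k.
\]
The last term in Theorem~\ref{thm:general} is then at most $t$. Relaxing the inner
tolerance as the residual falls is the strategy analyzed in \cite{SS,vES}. Here it
comes with an a priori linear rate for the short recurrence.

\section{Concluding remarks and future work}\label{sec:end}
The linear convergence of TriCG and TriMR can be destroyed by one arbitrarily small
error in the standard SSY process. The backward error of a run is controlled by its
local errors and the defects \eqref{eq:defect}. The standard formula lets the defects
grow exponentially, while the balanced formula keeps them at the level of the local
errors. Theorems~\ref{thm:growth} and~\ref{thm:lift} concern the process alone, so
they also apply when it is used in other methods, such as those of \cite{SSY,BORT}.

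Several questions remain. Theorem~\ref{thm:fail} is a worst-case result with one
prescribed error, and its constants are not optimized. We report no numerical
experiments and make no claim about how often rounding errors lead to the orbit of
Lemma~\ref{lem:trap}. We do not know whether the lower bound $\epsilon^\theta$ on the
exact coefficients can be replaced by a constant. Finally, we have not analyzed the
rounding errors in the factorizations and vector updates by which TriCG and TriMR
solve their projected problems.

\end{document}
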